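# Optimal On-the-Fly Safe Learning under Small Noise: A Hamilton–Jacobi Equation for Local Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that starts without data and without a backup policy has to learn while the system is already moving toward failure. Existing results give conditions under which this can succeed. We determine how well it can be done, for fully observed systems with small nondegenerate Gaussian noise, a compact safe set and a finite horizon. The dynamics may range over any *local* model class: the admissible dynamics at each state form a compact, continuously varying set, and the dynamics at one place do not constrain those at another. We prove that the optimal exponent of the failure probability solves a Hamilton–Jacobi equation on the physical state space, with no belief state. A sampled-data filter that maximizes a posterior mean plus half a posterior variance attains this exponent to any accuracy. No controller does better, even if it is randomized and acts in continuous time. We also prove a converse for barrier functions. The exponent stays positive for all horizons, robustly to small perturbations, if and only if the models share a possibly nonsmooth control barrier function.

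## 1. Introduction

Learning-based safety filters usually subtract a bound on the model error from a safety condition, and then look for an input that satisfies the tightened condition (Fisac et al., 2019; Castañeda et al., 2021). With little data there may be no such input. Capone et al. (2025) proposed to respond to this event by exploring with a bandit algorithm. They show that a known control barrier function (CBF), together with sufficiently frequent measurements, can replace a backup controller.

Their result leaves three questions open. How small can the probability of failure be made, for given prior knowledge? Which exploration rule achieves it? And is a known CBF necessary? These are questions about dual control, since each input both moves the state and reveals something about the model. Exact dynamic programming for such problems normally runs over beliefs, which are infinite-dimensional when the dynamics are nonparametric.

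We show that beliefs can be eliminated from this dynamic program at the level of large deviations. We work with full state observation, small nondegenerate noise, a compact safe set, and model classes that are regular and local in the sense of Assumptions 2.2 and 2.3. The dynamics need not be affine in the input, and no CBF is given. Our contributions are the following.

1. We prove that, for each finite horizon, the minimax exponent of the failure probability is the maximal viscosity solution of an explicit Hamilton–Jacobi equation in the state and the remaining time (Theorem 3.1).
2. We give a deterministic safety filter that attains this exponent to any accuracy. It does not need to know the noise level.
3. We prove that a robustly positive exponent for all horizons is equivalent to the existence of a CBF, a maximum of finitely many smooth functions, that is common to all models (Theorem 3.2).
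4. We solve the long-horizon problem in closed form for an unstable system with unknown input directions. Above a finite threshold of sensor quality, not knowing the model costs nothing in the exponent (Corollary 5.1).

Section 2 states the problem, and Section 3 presents the algorithm and the theorems. Section 4 discusses their scope, Section 5 treats the example, and Section 6 reviews related work. All proofs are in the appendix.

## 2. Background and Problem Setting

The controller observes a process $z_t\in\mathbb R^{n'}$ that satisfies

$$dz_t=F(x_t,u_t)\,dt+\sqrt{\nu}\,dB_t. \tag{1}$$

Here $B$ is a standard Brownian motion, $\nu>0$ is the noise level, and $u_t$ lies in a compact set $\mathcal U\subset\mathbb R^m$. The first $n$ coordinates of $z_t$ form the state $x_t$. The remaining coordinates, if any, are integrated readings of additional sensors. For instance, appending $\sqrt\lambda$ times the state drift to $F$ models a noisy derivative sensor of quality $\lambda$. Vectors in $\mathbb R^n$ are padded with zeros when used in $\mathbb R^{n'}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm.

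The safe set $\mathcal C\subset\mathbb R^n$ is compact, with nonempty interior $D$. We put $d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal C)$. The map $F$ is only known to lie in a nonempty class $\mathcal M$ of continuous maps $\mathcal C\times\mathcal U\to\mathbb R^{n'}$. Its values outside $\mathcal C$ are irrelevant, and we set them to zero.

A *controller* is any progressively measurable $\mathcal U$-valued functional of $z$ and of an independent random seed. The closed-loop law $P_F$ is the weak solution of (1) given by Girsanov's theorem. For sample-and-hold controllers this is the usual solution. Given $x_0\in\mathcal C$ and $T>0$, *failure* is the event that $x_t\notin\mathcal C$ for some $t\le T$.

**Definition 2.1 (Safety exponent).** For $\mathcal M'\subset\mathcal M$, let $R_\nu(\mathcal M')$ be the infimum over all controllers of $\sup_{F\in\mathcal M'}P_F(\text{failure})$. The safety exponent of $\mathcal M$ is

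$$E(T,x_0)=\inf_{\mathcal M'}\ \liminf_{\nu\to0}\ -\nu\log R_\nu(\mathcal M'),$$

where $\mathcal M'$ ranges over the nonempty subclasses that are totally bounded for $\|\cdot\|$.

The choice of $\mathcal M'$ expresses a regularity bound, such as a Lipschitz constant or a bound on the norm in a reproducing kernel Hilbert space (RKHS). Thus $E$ is the best exponent that can be guaranteed however large this bound is.

### 2.1 Local Model Classes

Let $\Theta(x)$ be the closure of $\{F(x,\cdot):F\in\mathcal M\}$ in $C(\mathcal U;\mathbb R^{n'})$. It describes what is known about the dynamics at $x$.

**Assumption 2.2.** Each $\Theta(x)$ is compact, and $x\mapsto\Theta(x)$ is continuous on $\mathcal C$ in the Hausdorff metric.

The graph of $\Theta$ is then compact, and there is a constant $M$ with $\|F\|\le M$ for all $F\in\mathcal M$.

**Assumption 2.3 (Locality).** For every $\kappa>0$ there is an $r>0$ with the following property. Let $A_1,\dots,A_k\subset\mathcal C$ be disjoint compact sets, let $A_i$ lie in the closed ball of radius $r$ about $x_i\in\mathcal C$, and let $\theta_i\in\Theta(x_i)$. Then some $F\in\mathcal M$ satisfies $\|F(x,\cdot)-\theta_i\|\le\kappa$ for all $i$ and all $x\in A_i$.

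Locality says that admissible behaviors on separate small sets can be combined in one model. It holds trivially for a single known model. It also holds for gray-box models with an unknown function that is subject to pointwise constraints.

**Proposition 2.4.** *Let $\Psi:\mathcal C\times\mathcal U\times\mathbb R^j\to\mathbb R^{n'}$ be continuous. Let $O\subset\mathcal C\times\mathbb R^j$ be bounded and relatively open, and let it contain the graph of a continuous function. Suppose that its fibers $O_x$ are connected and that $x\mapsto\overline{O_x}$ is Hausdorff continuous. If $\mathcal H$ is dense in $C(\mathcal C;\mathbb R^j)$, then*

$$\mathcal M=\{\Psi(x,u,\vartheta(x)):\ \vartheta\in\mathcal H,\ \vartheta(x)\in O_x\text{ for all }x\}$$

*satisfies Assumptions 2.2 and 2.3, with $\Theta(x)=\Psi(x,\cdot,\overline{O_x})$.*

For $\mathcal H$ one may take the polynomials, or the RKHS of a universal kernel. Appendix A checks that the proposition covers the prior knowledge of Capone et al. (2025), written with strict inequalities: control-affine dynamics with a speed bound and a CBF that is valid with a margin.

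### 2.2 Common Control Barrier Functions

We use a boundary form of the CBF condition of Ames et al. (2017), and allow maxima of smooth functions as in Glotfelter et al. (2017). Put

$$H_0(x,p)=\min_{\theta\in\Theta(x)}\max_{u\in\mathcal U}\ p\cdot\theta(u).$$

**Definition 2.5 (Common CBF).** A function $h=\max\{h_1,\dots,h_k\}$ with $h_i\in C^1(\mathbb R^n)$ is a common CBF for $\mathcal M$ if $\{h\ge0\}\subset D$ and

$$H_0(x,\nabla h_i(x))>0\quad\text{whenever }h_i(x)=h(x)=0.$$

The safe input is allowed to depend on the model. A common CBF therefore need not supply any input that is known in advance to be safe.

## 3. Optimal Safe Control Through a Variance Bonus

Let $\pi$ be a probability measure on $\Theta(x)$. Write $\mu_\pi(u)$ and $\Sigma_\pi(u)$ for the mean and the covariance matrix of $\theta(u)$ under $\pi$. For $p\in\mathbb R^n$, define the index

$$A_\pi(p,u)=p\cdot\mu_\pi(u)+\tfrac12\operatorname{tr}\Sigma_\pi(u) \tag{2}$$

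and the Hamiltonian

$$H(x,p)=\min_{\pi\in\mathcal P(\Theta(x))}\ \max_{u\in\mathcal U}\ A_\pi(p,u)-\tfrac12|p|^2. \tag{3}$$

With $s$ denoting the remaining time, consider

$$\partial_sV=H(x,\nabla V)\ \text{ in }(0,\infty)\times D,\qquad V(s,x)=0\ \text{ for }x\notin D. \tag{4}$$

We let $V$ be the supremum of all continuous nonnegative viscosity subsolutions of (4). Lemma B.2 shows that $V$ is a locally Lipschitz viscosity solution, and that $V(s,x)\to\infty$ as $s\downarrow0$ for $x\in D$.

Since $V$ may have kinks, the algorithm uses a regularized gradient. Given $a,K>0$, let $(s',x')$ maximize

$$V(\max\{s',a/2\},x')-K|s'-s|^2-K|x'-x|^2,$$

and put $p(s,x)=2K(x'-x)$. Ties are broken lexicographically, here and in the algorithm.

---

**Algorithm 1.** Safety filter with a variance bonus

**Input:** horizon $T$, sampling time $\Delta t=T/N$, parameters $a,K$, threshold $c\in(0,\infty]$, a nominal controller, and a prior $\Pi_0$ with full support on $(\mathcal M,\|\cdot\|)$.

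For $k=0,\dots,N-1$, with $t_k=k\Delta t$, $s_k=T+a-t_k$ and $x_k=x_{t_k}$:

1. If $V(s_k,x_k)>c$, let $u_k$ be the nominal input.
2. Otherwise, let $\pi_k$ be the law of $G(x_k,\cdot)$ for $G\sim\Pi_k$, and let $u_k$ maximize $A_{\pi_k}(p(s_k,x_k),u)$ over $\mathcal U$.
3. Apply $u_k$ until $t_{k+1}$, and form $y_k=(z_{t_{k+1}}-z_{t_k})/\Delta t$.
4. Update $\Pi_{k+1}(dG)\propto\exp\big(-\tfrac12\sqrt{\Delta t}\,|y_k-G(x_k,u_k)|^2\big)\,\Pi_k(dG)$.

---

A prior with full support always exists, because $\mathcal M$ is separable. Step 4 is Bayesian regression with a tempered likelihood. We do not assume that the true model is drawn from $\Pi_0$.

**Theorem 3.1.** *Let Assumption 2.2 hold, and let $T,\varepsilon>0$.*

*(i) There are $a,K>0$ with the following property. For every prior with full support, every totally bounded $\mathcal M'\subset\mathcal M$ and every sufficiently small $\Delta t$, there is a constant $C$ such that Algorithm 1 satisfies*

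$$\sup_{F\in\mathcal M'}P_F(\text{failure})\le C\exp\Big(-\frac{\min\{c,V(T,x_0)\}-\varepsilon}{\nu}\Big)$$

*for all $\nu>0$, all $x_0\in\mathcal C$, all thresholds $c$ and all nominal controllers.*

*(ii) Let Assumption 2.3 also hold, and let $x_0\in\mathcal C$. There are a finite set $\mathcal M_0\subset\mathcal M$ and a $\nu_0>0$ such that, for $\nu<\nu_0$, every controller satisfies*

$$\max_{F\in\mathcal M_0}P_F(\text{failure})\ge\exp\Big(-\frac{V(T,x_0)+\varepsilon}{\nu}\Big).$$

*In particular, $E=V$ under both assumptions.*

The proof is in Appendix B. Both parts rest on the identity

$$p\cdot y+\tfrac12\int|y-\theta(u)|^2\,\pi(d\theta)=A_\pi(p,u)-\tfrac12|p|^2+\tfrac12|y-\mu_\pi(u)+p|^2, \tag{5}$$

which follows by completing the square. Think of $y$ as the observed velocity and of $p$ as $\nabla V$. The left side adds the gain in safety to the average noise energy that the models need in order to explain $y$. Maximizing (2) keeps this sum at or above $H(x,p)$, whatever $y$ is. Any loss of safety must then be paid for with noise energy, which gives (i).

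For (ii), an adversary produces the velocity $y=\mu_\pi(u)-p$, with $\pi$ a minimizer in (3). The difficulty is that the adversary needs a new belief $\pi$ at every stage, whereas the true model is fixed and the controller remembers everything. We show that a nearly optimal adversary can keep the state from returning to earlier parts of its path, whatever the controller does. Locality then lets us join the explanations of the separate stages into a single model.

Our second theorem characterizes when the exponent is positive. For $r>0$, the *$r$-perturbed problem* has the safe set $\mathcal C^r=\{d\ge r\}$ and the models $F(x,u)+b(x)$, where $F\in\mathcal M$ and $b:\mathcal C^r\to\mathbb R^n$ is continuous with $\|b\|\le r$. Let $E^r$ be its safety exponent.

**Theorem 3.2.** *Let Assumptions 2.2 and 2.3 hold, and let $x_0\in D$. The following are equivalent.*

*(a) $\mathcal M$ has a common CBF with $h(x_0)>0$.*

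*(b) For some $r\in(0,d(x_0))$, we have $\inf_{T>0}E^r(T,x_0)>0$.*

*(c) For some $r\in(0,d(x_0))$, we have $E^r(T,x_0)>0$ for every $T>0$.*

The proof is in Appendix C. Assuming a valid CBF for dynamics that one does not know may look too strong. For local classes, Theorem 3.2 shows that every robust guarantee of the form (c) implies such a CBF, whichever algorithm provides the guarantee. Moreover, condition (a) does not involve the additional sensors. Better sensors can raise the exponent, but they cannot replace a common CBF.

## 4. Discussion and Limitations

The index (2) resembles the upper confidence bound of Capone et al. (2025), which adds a multiple of a posterior standard deviation to the predicted derivative of the CBF. In (2) the bonus is the variance, its weight is $1/2$, and the barrier is $V$. No information-gain bound or confidence set is needed.

If $\Theta(x)$ is convex, one can replace $\pi$ by the point mass at its mean, so that $H=H_0-\frac12|p|^2$. The variance term therefore affects the exponent only when the prior knowledge is nonconvex. The statement "some input is safe, but we do not know which" is typically of this kind.

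Without locality, part (i) of Theorem 3.1 remains valid, but $V$ need not be optimal, because data can be extrapolated from one state to another. This applies to parametric classes and to an RKHS ball of fixed radius. In Proposition 2.4, however, the balls of a continuous universal kernel give totally bounded subclasses, and every finite subclass lies in one of them. Their exponents therefore decrease to $V$ as the radius grows.

Our results identify the exponent and not the prefactor. The constant $C$ in our proof grows exponentially with $N$. Long horizons are taken after the limit $\nu\to0$, and we do not treat degenerate noise or partial state observation. Finally, solving (4) is subject to the usual curse of dimensionality, and (3) is a nonconvex optimization problem. We make no claim of computational efficiency.

## 5. Example: Unknown Input Directions

Let $n\ge2$, and let $\mathcal C$ and $\mathcal U$ both be the closed unit ball of $\mathbb R^n$. The state drift is

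$$x+Q(x)u,$$

where $Q:\mathcal C\to SO(n)$ is an arbitrary smooth field of rotations. There is a derivative sensor of quality $\lambda\ge0$, and $\lambda=0$ means that only the state is informative. The system is unstable, and every nonzero input points outward for some model.

**Corollary 5.1.** *For this class,*

$$\lim_{T\to\infty}E(T,x)=\int_{|x|}^1\min\Big\{2(1-t),\ \sqrt{t^2+1+\lambda}-t\Big\}\,dt.$$

*If $Q$ is known, the limit is $(1-|x|)^2$. The two limits agree if and only if $|x|\ge(3-\lambda)/4$.*

The proof is in Appendix D. Starting from the origin without the sensor, having to learn lowers the exponent from $1$ to $\frac14+\frac12\log2\approx0.60$. Once $\lambda\ge3$, there is no loss from any starting point, and a better sensor brings no further gain.

## 6. Related Work

### 6.1 Barrier Functions and Reachability

The closest work is Capone et al. (2025), from which we take the problem of staying safe by exploring without a backup controller. They give a sufficient condition over an infinite horizon, for noise-free dynamics with noisy derivative measurements. We add process noise, which limits the information available per unit time, and obtain matching upper and lower bounds over finite horizons.

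Hamilton–Jacobi reachability (Mitchell et al., 2005) has been combined with learned uncertainty sets by Fisac et al. (2019) and Oh et al. (2026). These methods certify safety from data that have already been collected. The variance term in (3) also accounts for data that will be collected on the way. Saligrama (2026) proves limits on safe adaptation in terms of regret under a chance constraint, whereas we determine the smallest attainable failure probability on the exponential scale.

Converse barrier theorems for known dynamics include Ratschan (2018) and Mestres and Cortés (2024). The set that we construct in Appendix C is a discriminating domain in the sense of Cardaliaguet (1996). Theorem 3.2 derives its existence from the performance of arbitrary learning controllers.

### 6.2 Exit Problems and Dual Control

For a known model, the link between optimal exit probabilities and differential games is classical (Fleming and Tsai, 1981; Dupuis and Kushner, 1989). It corresponds to a one-element class in Theorem 3.1. Criens and Fuchs (2026) study small-noise exit control with known path-dependent coefficients.

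With unknown parameters or hidden states, the corresponding games are played over information states (Didinsky and Başar, 1994; James et al., 1994). Explicit solutions exist for some linear systems (Rantzer, 2025). We know of no earlier exact reduction to the physical state for nonparametric dynamics. Our use of quadratic regularization to build a sampled feedback follows Clarke et al. (1997).

### 6.3 Bandit Exploration

Trading a posterior mean against information is the principle of information-directed sampling (Russo and Van Roy, 2018), and (2) has the additive form studied by Hao and Lattimore (2022). The min–max in (3) is closely related to the decision-estimation coefficient and the information ratio (Foster et al., 2021, 2022). The potential in the proof of Theorem 3.1(i) is that of exponential weights (Cesa-Bianchi and Lugosi, 2006). What is new here is that such a quantity is the exact Hamiltonian of a control problem. Riou et al. (2022) determine optimal ruin probabilities for finitely many independent arms with a scalar budget, where the rewards do not depend on a state.

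## 7. Conclusion

For local model classes under small nondegenerate noise, the best attainable safety of a learning controller is described by a single Hamilton–Jacobi equation on the state space. A filter with a variance bonus attains it to any accuracy, and a common CBF is necessary and sufficient for it to be robustly positive at all horizons. Degenerate noise, sharp prefactors and efficient computation remain open.

## Appendix A. Proof of Proposition 2.4

The sets $\Theta'(x)=\Psi(x,\cdot,\overline{O_x})$ are compact and Hausdorff continuous in $x$. Let $\vartheta_0$ be a continuous function with graph in $O$, and fix $\kappa>0$.

For $x\in\mathcal C$ and $\theta\in\Theta'(x)$, choose a path $\gamma:[0,1]\to O_x$ with $\gamma(0)=\vartheta_0(x)$ and $\|\Psi(x,\cdot,\gamma(1))-\theta\|<\kappa$. Put

$$\Gamma(x',t)=\gamma(t)+\vartheta_0(x')-\vartheta_0(x).$$

Since $O$ is relatively open and the path is compact, there is an $r_{x,\theta}>0$ such that all $x'\in\mathcal C$ with $|x'-x|\le3r_{x,\theta}$ satisfy

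$$\Gamma(x',t)\in O_{x'}\ \text{ for all }t,\qquad\|\Psi(x',\cdot,\Gamma(x',1))-\theta\|<\kappa.$$

Finitely many of the sets $\{(x',\theta'):|x'-x|<r_{x,\theta},\ \|\theta'-\theta\|<\kappa\}$ cover the graph of $\Theta'$. Let $r$ be the smallest of their radii.

Let $(A_i,x_i,\theta_i)$ be as in Assumption 2.3, with $\theta_i\in\Theta'(x_i)$. Let $\Gamma_i$ be the map associated with a member of the cover that contains $(x_i,\theta_i)$. Choose continuous $\chi_i:\mathcal C\to[0,1]$ that equal one on $A_i$ and have disjoint supports within distance $r$ of $A_i$. Define $\vartheta(x)=\Gamma_i(x,\chi_i(x))$ on the support of $\chi_i$, and $\vartheta=\vartheta_0$ elsewhere.

Then $\vartheta$ is continuous, its graph lies in $O$, and $\|\Psi(x,\cdot,\vartheta(x))-\theta_i\|<2\kappa$ on $A_i$. By compactness, the last two properties also hold for a sufficiently close element of $\mathcal H$. The case of a single one-point set shows that $\Theta=\Theta'$. The general case is Assumption 2.3. ∎

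**The class of Capone et al. (2025).** Let $\mathcal U$ have nonempty interior, let $h$ be $C^1$, and let $\alpha$ be continuous. Let $O_x$ consist of the pairs $(f,g)$ with

$$\max_u|f+gu|<M,\qquad\max_u\nabla h(x)\cdot(f+gu)>-\alpha(h(x))+\epsilon,$$

and suppose that some continuous model satisfies these inequalities on $\mathcal C$. The set $O$ is bounded and relatively open. If $u^*$ attains the second maximum, the segment from $(f,g)$ to $(f+gu^*,0)$ stays in $O_x$. The elements of $O_x$ with $g=0$ form a convex set, so $O_x$ is connected.

Taking convex combinations with such an element shows that $\overline{O_x}$ is described by the non-strict inequalities. Hence $x\mapsto\overline{O_x}$ has a closed graph. It is lower semicontinuous because $O$ is open. It is therefore Hausdorff continuous, and Proposition 2.4 applies.

## Appendix B. Proof of Theorem 3.1

We first study the equation. We then prove the guarantee for Algorithm 1, and finally the lower bound. Assumption 2.2 is in force throughout.

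### Properties of the Hamilton–Jacobi Equation

**Lemma B.1.** *The functions $H$ and $H_0$ are continuous on $\mathcal C\times\mathbb R^n$, and:*

*(i) $-M|p|-\frac12|p|^2\le H(x,p)\le H_0(x,p)-\frac12|p|^2\le M^2-\frac14|p|^2$. In particular, $H(x,0)=0$.*

*(ii) $H(x,\beta p)\ge\beta H(x,p)+\frac12\beta(1-\beta)|p|^2$ for $0\le\beta\le1$.*

*(iii) $H(x,\beta p)/\beta\to H_0(x,p)$ as $\beta\downarrow0$, uniformly on compact sets.*

*Proof.* The index (2) is jointly continuous in $(\pi,p,u)$, with the weak topology on $\pi$. Hence the extrema in (3) are attained. A measure on $\Theta(x)$ can be pushed to $\Theta(x')$ by a Borel map that moves points by at most twice the Hausdorff distance. This gives continuity of $H$, and the argument for $H_0$ is the same.

For (i), drop the variance to get the lower bound, and restrict to point masses to get the upper bound. Part (ii) follows from $A_\pi(\beta p,u)\ge\beta A_\pi(p,u)$.

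By (i) and (ii), $H(x,\beta p)/\beta$ increases as $\beta\downarrow0$ to a limit that is at most $H_0(x,p)$. A minimizer $\pi_\beta$ for $H(x,\beta p)$ satisfies $\operatorname{tr}\Sigma_{\pi_\beta}(u)\le4\beta M|p|$ for all $u$. Any weak limit point of $\pi_\beta$ is therefore a point mass at some $\theta\in\Theta(x)$. The limit of $H(x,\beta p)/\beta$ is then at least $p\cdot\theta(u)$ for every $u$, hence at least $H_0(x,p)$. Dini's theorem gives uniformity. ∎

We call $(q,p)$ a *supergradient* of $v$ at $(s,x)$ if it is the gradient there of a $C^1$ function $\phi$ such that $v-\phi$ has a local maximum at $(s,x)$. Subgradients are defined with local minima.

For $\rho\ge0$, let $\mathcal S_\rho$ be the set of continuous functions $v:(0,\infty)\times\mathbb R^n\to[0,\infty)$ that vanish for $x\notin D$ and whose supergradients at points with $x\in D$ satisfy

$$q\le H(x,p)+\rho. \tag{6}$$

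Put $V_\rho=\sup\mathcal S_\rho$, so that $V_0=V$. The zero function satisfies (6), so taking the positive part of a function preserves (6).

**Lemma B.2.** *The function $V_\rho$ belongs to $\mathcal S_\rho$, and its subgradients at points with $x\in D$ satisfy $q\ge H(x,p)+\rho$. It is nonincreasing in $s$, and it is Lipschitz on $[a,\infty)\times\mathbb R^n$ for every $a>0$. Moreover,*

$$\frac{(d(x)-Ms)_+^2}{2s}\le V(s,x)\le V_\rho(s,x)\le V(s,x)+\rho s. \tag{7}$$

*Proof.* **Bounds.** Let $v\in\mathcal S_\rho$, $b\notin\mathcal C$, $0<a<a'$ and $\kappa>0$. Put $C_0=M^2+\rho+1$ and

$$\phi(s,x)=\frac{|x-b|^2}{s-a}+C_0s+\frac{\kappa}{a'-s}\qquad\text{on }(a,a')\times\mathcal C.$$

By Lemma B.1(i), $\partial_s\phi>H(x,\nabla\phi)+\rho$. Also, $\phi$ tends to infinity uniformly at both ends of the interval. A positive supremum of $v-\phi$ would therefore be attained at a point with $x\in D$, contradicting (6). Letting $a,\kappa\to0$ and optimizing over $b$ gives

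$$V_\rho(s,x)\le d(x)^2/s+C_0s.$$

The class $\mathcal S_\rho$ is preserved by the shifts $v\mapsto v(\cdot+s',\cdot)$ with $s'>0$, so $V_\rho$ is nonincreasing in $s$. Consequently,

$$V_\rho(s,x)\le(1+C_0)\,d(x)\quad\text{if }d(x)\le s. \tag{8}$$

Since $d$ is 1-Lipschitz, a supergradient of the left side of (7) satisfies $|p|\le\beta$ and $q=-M\beta-\beta^2/2$, where $\beta=(d(x)-Ms)_+/s$. By Lemma B.1(i), that function lies in $\mathcal S_0$. The other inequalities in (7) hold because $\mathcal S_0\subset\mathcal S_\rho$, and because $(v-\rho s)_+\in\mathcal S_0$ for $v\in\mathcal S_\rho$.

**Regularity in time.** Let $\frac12<\tau<1$ and $\beta=2\tau-1$. We have $-H(x,p)\le|p|^2+M^2/2$. If $(q,p)$ satisfies (6), then by Lemma B.1(ii),

$$\beta\tau q-\tfrac12(1-\tau)M^2\le\beta H(x,p)+\beta(1-\tau)|p|^2+\rho\le H(x,\beta p)+\rho.$$

Thus $\big(\beta v(\tau s,x)-\frac12(1-\tau)M^2s\big)_+$ lies in $\mathcal S_\rho$ whenever $v$ does. It follows that

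$$0\le V_\rho(\tau s,x)-V_\rho(s,x)\le(1-\tau)\big(2V_\rho(\tau s,x)+\tfrac12M^2s\big).$$

Since $V_\rho$ is bounded for $s\ge a$, it is Lipschitz in $s$ there, uniformly in $x$.

**Regularity in space and the solution property.** We use three standard facts about viscosity solutions.

- The upper semicontinuous envelope of a locally bounded supremum of subsolutions is a subsolution (Crandall et al., 1992, Lemma 4.2).
- An upper semicontinuous real function on an open set whose supergradients have norm at most $L$ is locally $L$-Lipschitz. This follows by comparison with cones.
- If a continuous subsolution violates the supersolution inequality at a point, it can be increased in an arbitrarily small neighborhood of that point while remaining a continuous subsolution (the construction in Crandall et al., 1992, Lemma 4.4).

By the first fact, the envelope $V_\rho^*$ satisfies (6). It inherits the Lipschitz bound in $s$, so its supergradients have bounded $q$ for $s>a$. By (6) and Lemma B.1(i), they also have bounded $p$. By (8), $V_\rho^*$ vanishes continuously at the boundary of $D$. The second fact now shows that $V_\rho^*$ is Lipschitz on $(a,\infty)\times\mathbb R^n$, for every $a>0$. Hence $V_\rho^*\in\mathcal S_\rho$ and $V_\rho=V_\rho^*$. The third fact and maximality give the inequality for subgradients. ∎

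Next we regularize $V_\rho$ from both sides. Fix $\rho\ge0$ and $a>0$. Let $L\ge1$ be a Lipschitz constant of $v(s,x)=V_\rho(\max\{s,a/2\},x)$ on $\mathbb R^{n+1}$. For $\zeta=(s,x)$, put

$$W^+(\zeta)=\max_{\zeta'}\{v(\zeta')-K|\zeta'-\zeta|^2\},\qquad W^-(\zeta)=\min_{\zeta'}\{v(\zeta')+K|\zeta'-\zeta|^2\}.$$

Let $\zeta'$ be the lexicographically first optimizer, and put $(q,p)=\pm2K(\zeta'-\zeta)$. This is a Borel function of $\zeta$. For $\rho=0$ and the plus sign, $p$ is the vector used in Algorithm 1.

**Lemma B.3.** *The functions $W^\pm$ are nonnegative, $L$-Lipschitz and nonincreasing in $s$. We have $|(q,p)|\le2L$ and*

$$\pm\big[W^\pm(\zeta+\xi)-W^\pm(\zeta)-(q,p)\cdot\xi\big]\ge-K|\xi|^2\qquad\text{for all }\xi\in\mathbb R^{n+1}. \tag{9}$$

*Given $\delta,\varepsilon>0$, every sufficiently large $K$ gives $|W^\pm-v|\le\varepsilon$ and*

$$\pm\big[H(x,p)+\rho-q\big]\ge-\varepsilon\qquad\text{whenever }s\ge a\text{ and }d(x)\ge\delta. \tag{10}$$

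*Proof.* The first three properties are inherited from $v$, since $W^\pm$ is a supremum or an infimum of translates of $v$ plus constants. Comparing $\zeta'$ with $\zeta$ gives $|\zeta'-\zeta|\le L/K$. Hence $|(q,p)|\le2L$ and $|W^\pm-v|\le L^2/K$. Using $\zeta'$ as a competitor at $\zeta+\xi$ gives (9).

The vector $(q,p)$ is a supergradient of $v$ at $\zeta'$ for the plus sign, and a subgradient for the minus sign. If $L/K<\min\{a/2,\delta\}$, then $\zeta'\in(a/2,\infty)\times D$, and Lemma B.2 applies at $\zeta'$. Uniform continuity of $H$ on $\mathcal C\times\{|p|\le2L\}$ gives (10). ∎

### Safety of the Algorithm

*Proof of Theorem 3.1(i).* Put $\bar V=\max_xV(T,x)$ and $\bar c=\min\{c,V(T,x_0)\}$. Let $0<\varepsilon<1$. It suffices to prove the bound with $(6+T+\bar V)\varepsilon$ in place of $\varepsilon$.

Choose $a>0$ with $V(T+a,\cdot)\ge V(T,\cdot)-\varepsilon$. Apply Lemma B.3 with $\rho=0$ and $\delta=\varepsilon/L$ to obtain $K$. Write $W_k=W^+(s_k,x_k)$, and let $(q_k,p_k)$ be the associated vector. Below, $o(1)$ denotes deterministic terms that vanish as $\Delta t\to0$. They are uniform in $\nu$, $x_0$, $c$, $F\in\mathcal M'$ and the nominal controller.

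Define the noise increments and their energy by

$$\xi_k=\sqrt\nu\,(B_{t_{k+1}}-B_{t_k}),\qquad I=\sum_{k<N}\frac{|\xi_k|^2}{2\Delta t}.$$

Let $\Omega_0$ be the event that, on every sampling interval, each coordinate of $\sqrt\nu(B_t-B_{t_k})$ has absolute value at most $\sqrt{2(\bar V+1)\Delta t}$. Then

$$P_F(\Omega_0^c)\le2Nn'e^{-(\bar V+1)/\nu}. \tag{11}$$

On $\Omega_0$, the state moves by $o(1)$ within each interval. Take $\Delta t$ so small that this displacement plus $\Delta t$ is less than $\delta$. We claim that, for small $\Delta t$, failure on $\Omega_0$ implies

$$I\ge\bar c-(6+T)\varepsilon. \tag{12}$$

In proving this we may assume that $I\le\bar V$.

**Step 1: failure requires a drop of $W^+$.** If $d(x_k)\ge\delta$, the state stays in $\mathcal C$ on $[t_k,t_{k+1}]$. Failure therefore implies that there is a first index $k_1<N$ with $d(x_{k_1})<\delta$. The state lies in $\mathcal C$ up to time $t_{k_1}$, and $V(s_{k_1},x_{k_1})\le L\delta=\varepsilon$.

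Let $k_0\le k_1$ be the smallest index such that the algorithm uses its step 2 at every $k$ with $k_0\le k<k_1$. Either $k_0=0$, or $V(s_{k_0-1},x_{k_0-1})>c$. In both cases $V(s_{k_0},x_{k_0})\ge\bar c-\varepsilon$. Hence

$$W_{k_0}-W_{k_1}\ge\bar c-4\varepsilon. \tag{13}$$

**Step 2: the drop raises a potential.** With $\eta=\Delta t^{-1/2}$, define

$$\Lambda_k(G)=\sum_{j<k}\frac{\Delta t}{2}|y_j-G(x_j,u_j)|^2,\qquad\Phi_k=-\frac1\eta\log\int e^{-\eta\Lambda_k(G)}\,\Pi_0(dG).$$

The sequence $\Phi_k$ is nondecreasing, $\Phi_0=0$, and $\Pi_k\propto e^{-\eta\Lambda_k}\Pi_0$. As $G$ varies, $\frac12|y_k-G(x_k,u_k)|^2$ stays in an interval of length $2M|y_k|+M^2/2$. Hoeffding's lemma therefore gives a constant $C_1$, depending only on $M$, with

$$\Phi_{k+1}-\Phi_k\ge\frac{\Delta t}{2}\int|y_k-\theta(u_k)|^2\,\pi_k(d\theta)-C_1\eta\,\Delta t^2(1+|y_k|^2).$$

By (9),

$$W_{k+1}-W_k\ge\Delta t\,(p_k\cdot y_k-q_k)-K\Delta t^2(1+|y_k|^2).$$

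Let $k_0\le k<k_1$. The measure $\pi_k$ is carried by $\Theta(x_k)$, and $u_k$ maximizes the index. By (5), (3) and (10),

$$p_k\cdot y_k+\tfrac12\int|y_k-\theta(u_k)|^2\,\pi_k(d\theta)\ge H(x_k,p_k)\ge q_k-\varepsilon.$$

We combine these inequalities and sum over $k_0\le k<k_1$. Since $\sum_k\Delta t|y_k|^2\le2M^2T+4I$ and $(K+C_1\eta)\Delta t\to0$, the second-order terms add up to $o(1)$. Together with (13), this gives

$$\Phi_{k_1}\ge\Phi_{k_1}-\Phi_{k_0}\ge\bar c-(4+T)\varepsilon-o(1). \tag{14}$$

**Step 3: the noise energy bounds the potential.** Fix $r>0$ with $2r\sqrt{2T\bar V}+2Tr^2\le\varepsilon$. Total boundedness and full support imply that

$$m_r=\inf_{F\in\mathcal M'}\Pi_0\{G:\|G-F\|\le r\}>0.$$

The class $\mathcal M'$ is also equicontinuous. For small $\Delta t$, every $G$ with $\|G-F\|\le r$ thus satisfies

$$|y_j-G(x_j,u_j)|\le|\xi_j|/\Delta t+2r\qquad\text{for }j<k_1.$$

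It follows that $\Lambda_{k_1}(G)\le(\sqrt I+r\sqrt{2T})^2\le I+\varepsilon$. Therefore

$$\Phi_{k_1}\le I+\varepsilon+\sqrt{\Delta t}\,\log(1/m_r).$$

With (14), this proves (12).

Finally, $2I/\nu$ has a chi-squared distribution with $Nn'$ degrees of freedom, so $\mathbb E\,e^{(1-\varepsilon)I/\nu}=\varepsilon^{-Nn'/2}$. Markov's inequality, (11) and (12) give

$$P_F(\text{failure})\le\big(\varepsilon^{-Nn'/2}+2Nn'\big)\exp\Big(-\frac{\bar c-(6+T+\bar V)\varepsilon}{\nu}\Big).\qquad∎$$

### A Lower Bound for All Controllers

We construct a drift $w$ that forces failure against any controller. We then show that the resulting path is explained at small cost by one of finitely many fixed models. For a bounded progressively measurable $w$, let $P^w$ be the law, given by Girsanov's theorem, under which

$$dz_t=w_t\,dt+\sqrt\nu\,dB_t$$

with $B$ a Brownian motion.

**Lemma B.4.** *Let Assumption 2.3 hold, and fix $T>0$, $x_0\in\mathcal C$ and $\varepsilon>0$. There are constants $M',\gamma>0$ and a finite set $\mathcal M_0\subset\mathcal M$ with the following property. For every $\nu$ and every controller, there are a progressively measurable $w$ with $|w|\le M'$ and a stopping time $\sigma'\le T$ such that, under $P^w$ and on the event*

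$$\Omega_1=\Big\{\sup_{t\le T}|\sqrt\nu B_t|\le\gamma\Big\},$$

*we have $x_{\sigma'}\notin\mathcal C$ and*

$$\min_{F\in\mathcal M_0}I_F\le V(T,x_0)+6\varepsilon,\qquad\text{where }\ I_F=\frac12\int_0^{\sigma'}|w_t-F(x_t,u_t)|^2\,dt.$$

*Proof.* **Step 1: constants.** Write $v_0=V(T,x_0)$. We make the following choices in order. None of them depends on $\nu$ or on the controller.

1. By Lemma B.2, choose $\rho,\delta>0$ such that $S=T-2\delta>0$, $V_\rho(S,x_0)\le v_0+\varepsilon$ and $\delta(M+1)^2\le\varepsilon$.
2. By compactness, choose a finite set $\mathcal Z\subset\mathbb R^n\setminus\mathcal C$ such that each $x\in\mathcal C$ with $d(x)\le\delta$ is within $2\delta$ of $\mathcal Z$.
3. By (7), choose $a\in(0,S)$ such that $V_\rho(a,x)>v_0+4\varepsilon$ whenever $d(x)\ge\delta$.
4. Apply Lemma B.3 with tolerance $\min\{\varepsilon,\rho/4\}$ to obtain $L$, $K$ and $W=W^-$. Put $M'=M+2L$ and $J_t=W(S-t,x_t)$. Then $J_0\le v_0+2\varepsilon$.
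5. Choose $\kappa>0$ with $2\kappa(M+M')T\le\varepsilon$, and let $r$ be given by Assumption 2.3.
6. Choose $\Delta>0$ with $K(1+2M'^2)\Delta\le\rho/4$ and $M'\Delta\le r/4$. Put $\ell=\rho\Delta/4$ and $N=\lfloor J_0/\ell\rfloor+1$.
7. For $\gamma>0$, put $\omega=4L\gamma+8K\gamma^2$ and $\tau=4\omega/\rho$. Choose $\gamma$ so small that

$$\omega<\ell,\qquad N\omega\le\varepsilon,\qquad N\tau(M+M')^2\le\varepsilon,\qquad2\gamma<\min\{r/4,\ \operatorname{dist}(\mathcal Z,\mathcal C)\}.$$

**Step 2: the drift.** Define the stopping times

$$\sigma=(S-a)\wedge\inf\{t:d(x_t)\le\delta\},\qquad t_k=\sigma\wedge\inf\{t:J_t\le J_0-k\ell\}.$$

Then $t_0=0$, and $t_N=\sigma$ because $J\ge0$. We call $[t_k,t_{k+1})$ a *stage* if $t_k<\sigma$. In that case $J_{t_k}=J_0-k\ell$.

At the start of a stage, let $(q_k,p_k)$ be the vector of Lemma B.3 at $(S-t_k,x_{t_k})$. Let $\pi_k$ attain the minimum in $H(x_{t_k},p_k)$. The set of minimizers has a closed graph, so $\pi_k$ can be selected measurably. During the stage, put

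$$w_t=\mu_{\pi_k}(u_t)-p_k,\qquad c_t=\tfrac12\int|w_t-\theta(u_t)|^2\,\pi_k(d\theta).$$

By (5) and (10), whatever the input $u_t$ is,

$$p_k\cdot w_t+c_t\le H(x_{t_k},p_k)\le q_k-\tfrac34\rho. \tag{15}$$

Put $\sigma'=\sigma+2\delta\le T$. If $d(x_\sigma)\le\delta$, choose $b\in\mathcal Z$ nearest to $x_\sigma$, and put $w_t=(b-x_\sigma)/(2\delta)$ on $[\sigma,\sigma')$. This vector has norm at most one. At all remaining times, put $w_t=0$.

For the rest of the proof we work on $\Omega_1$.

**Step 3: the drift forces failure.** Consider a stage, and let $t_k\le t\le\min\{t_{k+1},t_k+\Delta\}$. Then $|x_t-x_{t_k}|\le M'(t-t_k)+2\gamma$. Combining (9), (15) and the choice of $\Delta$ gives

$$J_t-J_{t_k}+\int_{t_k}^tc_{t'}\,dt'\le-\tfrac12\rho\,(t-t_k)+\omega. \tag{16}$$

If the stage had length at least $\Delta$, then (16) would give $J_{t_k+\Delta}\le J_{t_k}-2\ell+\omega<J_{t_k}-\ell$. This contradicts the definition of $t_{k+1}$. Hence (16) holds on all of $[t_k,t_{k+1}]$. Summing over the stages yields

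$$J_\sigma+\int_0^\sigma c_t\,dt\le v_0+3\varepsilon. \tag{17}$$

If $d(x_\sigma)>\delta$, then $S-\sigma=a$, and the choice of $a$ gives $J_\sigma>v_0+3\varepsilon$. This contradicts (17). Therefore $d(x_\sigma)\le\delta$ and $|x_{\sigma'}-b|\le2\gamma$, so $x_{\sigma'}\notin\mathcal C$.

**Step 4: the stages are separated in space.** Remove an initial interval of length $\tau$ from each stage, and put

$$\Gamma_k=\{x_t:t_k+\tau\le t\le t_{k+1}\}\subset\mathcal C.$$

We discard those sets that are empty. Let $t\le t_k$ and $t_k+\tau\le t'\le t_{k+1}$. Since $t_k$ is a first hitting time, $J_t\ge J_{t_k}$. By (16), $J_{t'}\le J_{t_k}-\omega$. Since $W$ is nonincreasing in its first argument,

$$W(S-t,x_{t'})\le W(S-t',x_{t'})=J_{t'}\le J_t-\omega=W(S-t,x_t)-\omega.$$

Hence $|x_t-x_{t'}|\ge\omega/L$. In particular, distinct sets $\Gamma_k$ are at distance at least $\omega/L$ from each other.

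**Step 5: finitely many models suffice.** Cover $\mathcal C$ by finitely many compact subsets, called cells, of diameter less than $\min\{r/4,\omega/(2L)\}$. Choose a finite subset $\mathcal N$ of the graph of $\Theta$ that approximates every point of the graph within $r/4$ in the first coordinate and within $\kappa$ in the second.

A *pattern* is a list of at most $N$ triples $(A_k,x_k',\theta_k')$ with the following properties: $(x_k',\theta_k')\in\mathcal N$, the $A_k$ are disjoint unions of cells, and $A_k$ lies within distance $r$ of $x_k'$. There are finitely many patterns. For each of them, fix one model given by Assumption 2.3. These models form $\mathcal M_0$, which depends neither on $\nu$ nor on the controller.

Now consider a path in $\Omega_1$. By the definition of $c_t$ and Fubini's theorem, each stage has some $\theta_k\in\Theta(x_{t_k})$ with

$$\frac12\int_{t_k}^{t_{k+1}}|w_t-\theta_k(u_t)|^2\,dt\le\int_{t_k}^{t_{k+1}}c_t\,dt.$$

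This choice may use hindsight, since it only serves to bound a minimum over $\mathcal M_0$.

Let $(x_k',\theta_k')\in\mathcal N$ approximate $(x_{t_k},\theta_k)$, and let $A_k$ be the union of the cells that meet $\Gamma_k$. By Step 4, the sets $A_k$ are disjoint. Each lies within distance $r/4+M'\Delta+2\gamma+r/4\le r$ of $x_k'$. We have thus obtained a pattern. Its model $F\in\mathcal M_0$ satisfies $\|F(x,\cdot)-\theta_k\|\le2\kappa$ on $\Gamma_k$.

We split $I_F$ into three parts.

- The shortened stages contribute at most $\int_0^\sigma c_t\,dt+2\kappa(M+M')T\le v_0+4\varepsilon$, by (17).
- The removed intervals contribute at most $N\tau(M+M')^2\le\varepsilon$.
- The interval $[\sigma,\sigma']$ contributes at most $\delta(M+1)^2\le\varepsilon$.

Hence $I_F\le v_0+6\varepsilon$. ∎

A change of measure now completes the proof.

*Proof of Theorem 3.1(ii).* Take the objects of Lemma B.4. By Girsanov's theorem, on the $\sigma$-field of events up to time $\sigma'$,

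$$\frac{dP_F}{dP^w}=\exp\Big(\frac{Y_F}{\sqrt\nu}-\frac{I_F}{\nu}\Big),\qquad Y_F=\int_0^{\sigma'}\big(F(x_t,u_t)-w_t\big)\cdot dB_t.$$

Under $P^w$, the second moment of $Y_F$ is at most $T(M+M')^2$. Since $\mathcal M_0$ is finite, the event

$$\Omega_2=\Omega_1\cap\{|Y_F|\le\nu^{-1/4}\text{ for all }F\in\mathcal M_0\}$$

has $P^w$-probability at least $1/2$ for small $\nu$, uniformly over controllers. Therefore

$$\sum_{F\in\mathcal M_0}P_F(\text{failure})\ge\mathbb E^w\Big[\mathbf 1_{\{x_{\sigma'}\notin\mathcal C\}}\sum_{F\in\mathcal M_0}\frac{dP_F}{dP^w}\Big]\ge\frac12\exp\Big(-\frac{V(T,x_0)+6\varepsilon}{\nu}-\nu^{-3/4}\Big).$$

Dividing by $|\mathcal M_0|$ proves (ii) with $7\varepsilon$ in place of $\varepsilon$, which suffices.

Part (i) with $c=\infty$ gives $E\ge V$. Finite classes are totally bounded, so part (ii) gives $E\le V$. ∎

## Appendix C. Proof of Theorem 3.2

The $r$-perturbed problem has $\Theta^r(x)=\{\theta+b:\theta\in\Theta(x),\ b\in\mathbb R^n,\ |b|\le r\}$. It satisfies Assumption 2.2. It also satisfies Assumption 2.3, because constant vectors on disjoint compact sets can be joined by cutoff functions with disjoint supports. Let $H^r$, $H_0^r$ and $V^r$ be the associated functions. Theorem 3.1 and Lemma B.1 give

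$$E^r=V^r,\qquad H^r(x,p)\le H_0^r(x,p)=H_0(x,p)-r|p|. \tag{18}$$

**(a) implies (b).** By compactness and continuity, there are $a\in(0,h(x_0))$ and $\epsilon>0$ such that $H_0(x,\nabla h_i(x))\ge2\epsilon$ on the compact set

$$\mathcal K=\{(x,i):0\le h_i(x)=h(x)\le a\}.$$

Choose $r$ so small that $d>r$ on $\{h\ge0\}$ and $H_0^r(x,\nabla h_i(x))\ge\epsilon$ on $\mathcal K$. By Lemma B.1(iii), there is a $\beta_0>0$ such that $H^r(x,\beta\nabla h_i(x))\ge0$ on $\mathcal K$ for all $0\le\beta\le\beta_0$.

Let $\varphi\in C^1(\mathbb R)$ vanish on $(-\infty,0]$, equal a positive constant on $[a,\infty)$, and satisfy $0\le\varphi'\le\beta_0$. Put $v(s,x)=\varphi(h(x))$. A function that touches $v$ from above at $(s,x)$ also touches $\varphi\circ h_i$ from above, for any $i$ with $h_i(x)=h(x)$. Every supergradient of $v$ therefore equals $(0,\varphi'(h(x))\nabla h_i(x))$. This vector is zero unless $(x,i)\in\mathcal K$. Hence $v$ is a subsolution for the perturbed problem, and $E^r(T,x_0)\ge\varphi(a)>0$ for all $T$.

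**(b) implies (c).** This is immediate.

**(c) implies (a).** Let $S_s$ be the closure of $\{x:V^r(s,x)>0\}$. These compact sets decrease with $s$. Their intersection $S\subset\mathcal C^r$ contains $x_0$. We claim that

$$H_0(b,b-y)\ge r|b-y|\quad\text{whenever }y\notin S\text{ and }b\text{ is a point of }S\text{ nearest to }y. \tag{19}$$

By homogeneity, we may move $y$ toward $b$. We can thus assume that $b$ is the unique nearest point and that $|b-y|<1/2$. For each integer $j\ge2$, choose $b_j$ within $1/j$ of $b$ with $V^r(j,b_j)>0$, and put $a_j=j/V^r(j,b_j)$. Let $(s_j,x_j)$ maximize

$$\tanh\big(a_jV^r(s,x)\big)-|x-y|^2-(s-j)^2\qquad\text{over }[j-1,j+1]\times\mathbb R^n.$$

Evaluating at $(j,b_j)$ shows that the maximum is at least $1-|b-y|^2-o(1)$, which is positive for large $j$. Hence $V^r(s_j,x_j)>0$, and

$$|x_j-y|^2+(s_j-j)^2\le|b-y|^2+o(1).$$

In particular, $x_j$ lies in $S_{j-1}$ and in the interior of $\mathcal C^r$. Every limit point of $x_j$ lies in $S$. It follows that $x_j\to b$ and $s_j-j\to0$.

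Inverting $\tanh$ near the maximizer shows that a positive multiple of $(s_j-j,\,x_j-y)$ is a supergradient of $V^r$ at $(s_j,x_j)$. By (6), (18) and homogeneity,

$$s_j-j\le H_0(x_j,x_j-y)-r|x_j-y|.$$

Letting $j\to\infty$ proves (19).

Now choose $\varrho\in(0,r)$ such that $|H_0(x,e)-H_0(x',e)|\le r/2$ whenever $|e|=1$ and $|x-x'|\le\varrho$. Let $\mathcal N_j\subset S$ be a finite $1/j$-net of $S$ that contains $x_0$, and put

$$h^{(j)}(x)=\max_{b\in\mathcal N_j}\big(\varrho^2-|x-b|^2\big).$$

Then $h^{(j)}(x_0)>0$ and $\{h^{(j)}\ge0\}\subset D$. Suppose that no $h^{(j)}$ is a common CBF. For each $j$, there are then $y_j$ and $b_j\in\mathcal N_j$ with

$$|y_j-b_j|=\operatorname{dist}(y_j,\mathcal N_j)=\varrho,\qquad H_0(y_j,b_j-y_j)\le0.$$

A limit point $(y,b)$ satisfies $b\in S$, $|y-b|=\operatorname{dist}(y,S)=\varrho$ and $H_0(y,b-y)\le0$. But (19) and the choice of $\varrho$ give $H_0(y,b-y)\ge r\varrho/2$. This contradiction proves (a). ∎

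## Appendix D. Proof of Corollary 5.1

Every rotation is the exponential of a skew-symmetric matrix of operator norm less than $4$. Proposition 2.4 applies to the exponentials of smooth fields of such matrices. This subclass has the same sets $\Theta(x)$ as the full class, so the full class satisfies Assumptions 2.2 and 2.3. Thus $E=V$.

**The Hamiltonian.** If $\bar Q$ is the mean of the rotation under $\pi$, then

$$A_\pi(p,u)=p\cdot x+p\cdot\bar Qu+\tfrac{1+\lambda}{2}\big(|u|^2-|\bar Qu|^2\big).$$

Let $p\ne0$. There is a unit vector $u$ with $\bar Qu=\beta p/|p|$ for some $\beta\in[0,1]$: take a kernel vector if $\bar Q$ is singular, and a normalized preimage of $p$ otherwise. For this $u$, the last two terms equal $\beta|p|+\frac{1+\lambda}2(1-\beta^2)$. This is concave in $\beta$, so it is at least $\min\{|p|,\frac{1+\lambda}2\}$. For a point mass and for Haar measure, the maximum over $u$ of these terms equals $|p|$ and $\frac{1+\lambda}2$, respectively. Therefore

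$$H(x,p)=p\cdot x+\min\Big\{|p|,\frac{1+\lambda}{2}\Big\}-\tfrac12|p|^2.$$

Let $P(t)$ be the integrand in Corollary 5.1. For $\beta\ge0$ and a unit vector $e$ with $e\cdot x=|x|$, solving the two quadratic inequalities gives

$$H(x,-\beta e)\ge0\iff\beta\le P(|x|). \tag{20}$$

**The limit.** Put $g(x)=\int_{|x|}^1P(t)\,dt$ on $\mathcal C$, and $g=0$ elsewhere. By (20), $g$ is a time-independent subsolution. This includes the origin, where its supergradients satisfy $|p|\le P(0)$. Hence $V(T,\cdot)\ge g$ for all $T$.

By Lemma B.2, $V(T,\cdot)$ decreases uniformly to a Lipschitz function $V_\infty$. Subsolutions are stable under uniform limits. Applying this to $V(j+s,x)$ shows that $H(x,p)\ge0$ for every supergradient $p$ of $V_\infty$ at a point $x\in D$.

For $\varepsilon>0$, put $\psi(t)=\int_t^1(P(|t'|)+\varepsilon)\,dt'$ on $[-1,1]$. Suppose that $V_\infty(x')-\psi(|x'|)$ has a positive maximum over $\mathcal C$, attained at $x$. Then $x\in D$. Choose a unit vector $e$ with $e\cdot x=|x|$. Since $\psi$ is decreasing, $V_\infty(x')-\psi(e\cdot x')$ also attains its maximum at $x$. This gives $H(x,-(P(|x|)+\varepsilon)e)\ge0$, which contradicts (20). Letting $\varepsilon\to0$ shows that $V_\infty=g$.

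If $Q$ is known, then $H(x,p)=p\cdot x+|p|-\frac12|p|^2$. The same argument applies with $P(t)=2(1-t)$ and gives $(1-|x|)^2$. Finally, $2(1-t)\le\sqrt{t^2+1+\lambda}-t$ holds exactly when $t\ge(3-\lambda)/4$. ∎
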